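# Sharp Bias–Memory Laws and Optimal Proposals in Compressed Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed kernelized importance sampling (CKIS) summarizes a stream of weighted particles by greedily deleting particles within a budget $\epsilon$. Its existing analysis adds up the deletion errors and obtains a bias of order $\epsilon$. We ask whether these errors really add up, and which proposal is best when memory is the scarce resource. We answer both questions for periodic Matérn kernels of every smoothness $\nu>0$ in every dimension $p$. The errors are almost orthogonal, and the long-run bias in maximum mean discrepancy is $O(\epsilon^{1+p/(2\nu)})$. With one extra clause in the stopping rule, this order is exact and the memory is $M\asymp\epsilon^{-p/\nu}$. The algorithm then attains the best rate possible for any $M$-point rule. We also determine how bias and memory depend on the posterior $q$ and the proposal. The tempered proposal $q^{p/(p+\nu)}$ is optimal up to a factor depending only on $p$ and $\nu$, whereas sampling from the posterior itself can be worse by an arbitrarily large factor.

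## I. Introduction

Posterior expectations are rarely available in closed form. Importance sampling estimates them from weighted draws of a proposal density, and the estimate converges as the number of draws grows. If the test function is not known in advance, every draw has to be stored.

Koppel, Bedi, Sadler and Elvira [1] proposed CKIS to avoid this cost. It embeds the weighted particles in a reproducing kernel Hilbert space (RKHS). After each arrival, it deletes particles and refits the remaining weights for as long as the embedding moves by at most $\epsilon$. The triangle inequality bounds the error after $n$ rounds by $n\epsilon$, which is $O(\epsilon)$ after normalization. The memory bound stated in [1] is $O(\epsilon^{-2p})$. Together these suggest an error of order $M^{-1/(2p)}$ with $M$ particles.

That argument treats all deletion errors as if they pointed in the same direction. It also misses a second role of the proposal. The budget is compared with *unnormalized* weights, so the proposal decides where particles are retained, as well as where they are drawn. We ask what the bias really is and how the proposal should be chosen.

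**Contributions.** We work with the Matérn kernel whose RKHS is the Sobolev space of order $s=\nu+p/2$ on the torus. If $g$ is the importance weight, then bias and memory are governed by the local length
$$h(x)=(\epsilon/g(x))^{1/\nu}.$$

1. After a burn-in, the dictionary of CKIS has no hole much larger than $h(x)$, and its bias is at most a constant times $(\int q^2h^{2s})^{1/2}$ (Theorem 1). This gains a factor of order $\epsilon^{p/(2\nu)}$ over the triangle inequality.
2. For a variant CKIS⁺, this bias bound is sharp and the memory has order $\int h^{-p}$ (Theorem 2). For the exponential kernel in one dimension, CKIS⁺ and CKIS coincide.
3. With the proposal proportional to $q^{p/(p+\nu)}$, CKIS⁺ matches the best $M$-point rule for $q$ up to a factor independent of $q$ (Theorem 3).
4. A single run of CKIS⁺ has the optimal rate on every Hölder class of order below $2s$, including classes not contained in the RKHS (Theorem 4).

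The main difficulty is that old particles can be deleted at any time, so the dictionary cannot be assumed to settle. We show that a dense dictionary localizes deletion errors in space, and that localized errors force the dictionary to become denser. Iterating these two facts leads to the scale $h$.

**Additional Context.** The pruning rule comes from kernel matching pursuit [2] and online kernel learning [3], whose analysis also charges the full budget in every round. Rules that only admit particles are better understood. Dictionary sizes are bounded in [4], [5], and the uniformity of greedy dictionaries is studied in [6]. Our memory bound uses a determinant argument of the kind found in [5], [7].

The rate $M^{-s/p}$ itself is known for other constructions. Random nodes with suitable weights attain it [8], as do the recent offline positive rules of [9], which improve on [10]. The optimal *node* density is classical in one dimension [11] and has the form of Zador's quantization density [12]. The influence of the sampling distribution on kernel quadrature was examined in [13]. To our knowledge, no earlier result gives a superlinear bias bound for budgeted pruning or identifies its dependence on the proposal.

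For integer $s$, kernel Lagrange functions decay exponentially, as shown in [14] following Matveev. That proof uses the locality of the Sobolev norm. We prove a polynomial substitute for every real $s>p/2$, using commutators in the spirit of Combes and Thomas [15].

## II. Elements of Streaming Importance Sampling

Let $q=\tilde q/Z$ be the posterior density, where $\tilde q$ can be evaluated and $Z$ is unknown. Draw $x_1,x_2,\dots$ independently from a proposal density $\pi$, and put $g=\tilde q/\pi$. The uncompressed estimate of $q$ is
$$\mu_n=\frac1{G_n}\sum_{i\le n}g(x_i)\delta_{x_i},\qquad G_n=\sum_{i\le n}g(x_i).$$

A compressed estimate keeps a dictionary $D_n\subset\{x_1,\dots,x_n\}$ of model order $M_n=|D_n|$, with weights $w_d$. It is
$$\hat\mu_n=\frac1{W_n}\sum_{d\in D_n}w_d\delta_d,\qquad W_n=\sum_{d\in D_n}w_d,$$
whenever $W_n\ne0$. We write $I(\phi)=\int\phi\, q$ and $\hat I_n(\phi)=\int\phi\,d\hat\mu_n$. By *bias* we mean the error that remains as $n\to\infty$ with $\epsilon$ fixed.

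## III. Pruning the Particle Dictionary

### A. Mean Embeddings

Let $\kappa$ be a strictly positive definite kernel with RKHS $\mathcal H$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\kappa_x=\kappa(x,\cdot)$ and $\mathcal H_D=\operatorname{span}\{\kappa_d:d\in D\}$. The maximum mean discrepancy is
$$\operatorname{MMD}(\mu,\mu')=\Big\|\int\kappa_x\,d(\mu-\mu')(x)\Big\|=\sup_{\|f\|\le1}\int f\,d(\mu-\mu').$$
The uncompressed and compressed embeddings are
$$\gamma_n=\sum_{i\le n}g(x_i)\kappa_{x_i},\qquad \beta_n=\sum_{d\in D_n}w_d\kappa_d.$$

### B. Deletions and Residuals

To *delete* $d$ from $D$ is to replace $\beta\in\mathcal H_D$ by its orthogonal projection onto $\mathcal H_{D\setminus\{d\}}$. The part removed is the *residual* $e$. It lies in $\mathcal H_D$ and vanishes on $D\setminus\{d\}$. The *cost* of the deletion is
$$\|e\|=|w_d|\operatorname{dist}(\kappa_d,\mathcal H_{D\setminus\{d\}}).$$
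The error $E_n=\gamma_n-\beta_n$ is the sum of all residuals up to round $n$. Each sample is deleted at most once.

### C. Dictionary Update

As in [1, Appendix B], a candidate deletion is evaluated after refitting the weights. The residuals within one round are orthogonal, so CKIS takes the following form.

> **Algorithm 1 (round $n$ of CKIS and CKIS⁺).**
> 1. Append $x_n$ with weight $g(x_n)$, and set $\Sigma=0$.
> 2. If the dictionary is empty, end the round. Otherwise find a deletion of least cost $\xi$.
> 3. CKIS ends the round if $\Sigma+\xi^2>\epsilon^2$. CKIS⁺ ends it if $\Sigma+\xi^2>\epsilon^2$ and $\xi>\epsilon/2$.
> 4. Otherwise perform the deletion, add $\xi^2$ to $\Sigma$, and return to step 2.

In both versions every deletion costs at most $\epsilon$, so $\|E_n\|\le n\epsilon$. The next lemma is proved in Appendix B.

**Lemma 1.**

(i) Both versions keep all weights nonnegative.

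(ii) For CKIS⁺, list $D_n$ in order of arrival as $d_1,\dots,d_m$. Then, for every $i$,
$$g(d_i)\operatorname{dist}(\kappa_{d_i},\mathcal H_{\{d_1,\dots,d_{i-1}\}})>\epsilon/2 .$$

(iii) For the kernel of Assumption 1 below with $s=p=1$, the two versions coincide.

The proof of [1, Theorem 2] obtains a separation like (ii) in rounds where the dictionary grows. It does not treat rounds in which the new particle displaces an old one. The extra clause handles those rounds, and we do not use that theorem.

## IV. Balancing Bias and Memory

### A. Assumptions and Technical Lemmas

**Assumption 1.** The domain is the torus $(\mathbb R/\mathbb Z)^p$. The kernel is the Green function of $A=(1-\Delta)^s$ for some real $s>p/2$. Thus $\langle u,v\rangle=(Au,v)$, where $(\cdot,\cdot)$ is the $L^2$ pairing.

**Assumption 2.** The functions $\tilde q$ and $\pi$ are continuous and strictly positive.

Some assumption on the stream is needed. If one heavy particle is stored and the stream repeats a nearby point whose deletion costs $\epsilon$, all residuals are equal and the triangle inequality is sharp.

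Put
$$\nu=s-\tfrac p2,\qquad \sigma=p+\nu=2s-\nu,\qquad \eta=g^{-1/\nu},\qquad h=\epsilon^{1/\nu}\eta .$$
Note that $p<\sigma<2s$. The two quantities of interest are
$$\mathcal M_\epsilon=\int h^{-p}=\epsilon^{-p/\nu}\int g^{p/\nu},\qquad 
\mathcal B_\epsilon=\Big(\int q^2h^{2s}\Big)^{1/2}=\epsilon^{1+\frac p{2\nu}}\Big(\int q^2g^{-2s/\nu}\Big)^{1/2}.$$

Constants $C,c>0$, and those implicit in $\asymp$, depend only on $s$ and $p$. The symbols $O(\cdot)$ and $o(\cdot)$, and the meaning of "small", may also depend on $\tilde q$ and $\pi$. They never depend on $n$ or on the parameter $T$ below.

Distances $|x-x'|$ and closed balls $B(x,R)$ refer to the maximum metric. Fix $\rho_0\le1/8$ such that $q,\pi,g,\eta$ vary by at most a factor of 2 over distances up to $2\rho_0$. Fix a partition $\mathcal U$ of the torus into congruent cubes of side at most $\rho_0$.

Let $\psi_{x,R}=\psi((\cdot-x)/R)$, where $\psi$ is a fixed smooth nonnegative function that equals 1 on $B(0,1/2)$ and is supported in the interior of $B(0,1)$.

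A set is *$t$-dense* if it meets $B(x,t\eta(x))$ for every $x$. A *$t$-element at $d$ of size $b$* is either of the following:

- the residual of a deletion of $d$ that costs at most $b$ and leaves a $t$-dense dictionary;
- a bump $\psi_{d,R'}$ with $R'\le t\eta(d)$ and $b=(R')^{-\nu}$.

The key estimate, proved in Appendix A, says that such functions are almost orthogonal. They need not come from the same dictionary.

**Lemma 2.** Let $t$ be small, and let $u,u'$ be $t$-elements at $d,d'$ of sizes $b,b'$. With $R=t\eta(d)$,
$$|\langle u,u'\rangle|+R^{-2s}|(u,u')|\le C\,bb'\,(1+|d-d'|/R)^{-\sigma}.\tag{1}$$

We also need the samples to be evenly spread. Cut the torus into a grid with $\lceil 8/(t\min\eta)\rceil$ cubes per side. The stream is *$t$-regular at time $n$* if every grid cube $Q$ contains between $n\pi(Q)/2$ and $2n\pi(Q)$ of the first $n$ samples.

**Lemma 3.** Let $t$ be small and let the stream be $t$-regular at time $n$. For every $x$, with $R=t\eta(x)$,
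$$\sum_{i\le n}(1+|x-x_i|/R)^{-\sigma}\le Cn\,\pi(x)R^p,\tag{2}$$
$$\langle\gamma_n,\psi_{x,R}\rangle\ge c\,n\,\tilde q(x)R^p.\tag{3}$$
Moreover,
$$\sum_{i\le n}\pi(x_i)\eta(x_i)^p\le Cn\int\pi^2\eta^p,\qquad G_n\ge nZ/4.\tag{4}$$

*Proof.* Grid cubes have side at most $R/8$. Each summand in (2) and (4), as a function of $x_i$, varies by a bounded factor on a grid cube, and $g$ varies by at most a factor of 2. Each sum is therefore comparable to $n$ times the corresponding integral against $\pi$. This gives (4).

In (2), the integral over $B(x,\rho_0)$ is at most $C\pi(x)R^p$, because $\sigma>p$. The rest is $O(R^\sigma)=o(R^p)$.

For (3), the grid cubes that meet $B(x,R/4)$ cover that ball and lie in $B(x,R/2)$, where the bump equals 1. ∎

### B. The Bias Is Superlinear in the Budget

**Theorem 1.** Let Assumptions 1–2 hold, let $\epsilon$ be small, and let $T\ge1$. Run CKIS, CKIS⁺, or any other rule whose deletions each cost at most $\epsilon$. With probability at least $1-\exp(-T\epsilon^{-\nu/(4s)})$, the following hold for all $n\ge T\epsilon^{-1-p/\nu}$.

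(i) Every ball $B(x,Ch(x))$ meets $D_n$, and $M_n\ge c\,\mathcal M_\epsilon$.

(ii) $\operatorname{MMD}(\hat\mu_n,\mu_n)\le C\mathcal B_\epsilon$.

In particular, $\limsup_n\operatorname{MMD}(\hat\mu_n,q)\le C\mathcal B_\epsilon$ almost surely.

*Proof.* **Step 1: scales and times.** Let $C_0\ge1$ be a constant to be chosen. Define $t_l=2^{-l}t_0$ for $0\le l\le L$ by requiring
$$t_L=C_0\epsilon^{1/\nu},\qquad \epsilon^{1/(2s)}\le t_0<2\epsilon^{1/(2s)}.$$
All these scales are small, and
$$\epsilon t_0^{-\sigma}\le\epsilon^{\nu/(2s)}=o(1).\tag{5}$$
Put $n_l=\lceil Tt_l^{-\sigma}\rceil$. Every integer $n\ge T\epsilon^{-1-p/\nu}$ is at least $n_L$.

We work on the event that the stream is $t_l$-regular at all times $n\ge n_l$, for every $l\le L$. By Chernoff's bound, a cube $Q$ fails at time $n$ with probability at most $2e^{-n\pi(Q)/8}$. Summing over times, cubes and levels bounds the failure probability by
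$$\sum_l O(t_l^{-2p})\exp(-c'Tt_l^{-\nu}),$$
where $c'>0$ does not depend on $\epsilon$ or $T$. Since $t_0^{-\nu}\ge c\,\epsilon^{-\nu/(2s)}$, this is at most $\exp(-T\epsilon^{-\nu/(4s)})$ for small $\epsilon$.

**Step 2: the dictionary becomes dense and stays dense.** We show by induction on $l$ that $D_n$ is $t_l$-dense for all $n\ge n_l$.

Suppose that $D_n$ misses $B(x,R)$, where $R=t_l\eta(x)$ and $n\ge n_l$. Then $\langle\beta_n,\psi_{x,R}\rangle=0$, so (3) gives
$$\langle E_n,\psi_{x,R}\rangle\ge c\,n\,\tilde q(x)R^p.\tag{6}$$
By scaling, $\|\psi_{x,R}\|\le CR^{-\nu}$. If $l=0$, the left side of (6) is at most $Cn\epsilon R^{-\nu}$. This is $o(nR^p)$ by (5), a contradiction.

Now let $l\ge1$. There are at most $n_0\le2n(t_l/t_0)^\sigma$ deletions before round $n_0$. By (5), their contribution to (6) is again $o(nR^p)$.

Split the other deletions into groups $j=0,\dots,l-1$.

- For $j\le l-2$, group $j$ consists of the deletions in rounds $n_j,\dots,n_{j+1}-1$. Put $m_j=n_{j+1}$.
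- Group $l-1$ consists of the deletions in rounds $n_{l-1},\dots,n$. Put $m_{l-1}=n$.

Every intermediate dictionary of a round contains the final dictionary of that round. By induction, the residuals of group $j$ are therefore $t_j$-elements of size $\epsilon$. They sit at distinct samples among the first $m_j$. The bump is also a $t_j$-element. By (1) and (2), the groups contribute at most
$$C\epsilon R^{-\nu}\pi(x)\eta(x)^p\sum_{j<l}m_jt_j^p .$$
The sum is at most $2^pnt_l^p+CT\sum_{j<l}t_j^{-\nu}\le Cnt_l^p$. Since $R^{-\nu}=t_l^{-\nu}g(x)$ and $g\pi=\tilde q$, the contribution is at most
$$C\epsilon t_l^{-\nu}\,n\,\tilde q(x)R^p\le CC_0^{-\nu}\,n\,\tilde q(x)R^p .$$
Here $C$ does not depend on $C_0$. A large $C_0=C_0(s,p)$ contradicts (6) and completes the induction.

The case $l=L$ is the first claim of (i). Each $U\in\mathcal U$ contains at least $c\int_Uh^{-p}$ disjoint balls $B(x,t_L\eta(x))$, which gives the second.

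**Step 3: summing the residuals.** For $n\ge n_L$, form groups $j=0,\dots,L$ in the same way, with $m_j=n_{j+1}$ for $j<L$ and $m_L=n$. Let $E^{(j)}$ be the sum of the residuals in group $j$. Expand the square and apply (1), (2) and (4):
$$\|E^{(j)}\|^2\le C\epsilon^2\sum_{i,i'\le m_j}\Big(1+\frac{|x_i-x_{i'}|}{t_j\eta(x_i)}\Big)^{-\sigma}\le C\epsilon^2m_j^2t_j^p\int\pi^2\eta^p.\tag{7}$$
Summing a geometric series gives $\sum_jm_jt_j^{p/2}\le Cnt_L^{p/2}$. The deletions before round $n_0$ contribute at most $n_0\epsilon$, which by (5) is $o(nt_L^\sigma)$ and hence $o(n\mathcal B_\epsilon)$. Finally, $\epsilon^2\pi^2h^p=\tilde q^2h^{2s}$. Therefore
$$\|E_n\|\le CnZ\mathcal B_\epsilon.\tag{8}$$

**Step 4: normalization.** The constant function 1 has norm 1, and $W_n=G_n-\langle E_n,1\rangle$. So $W_n\ge nZ/8$ for small $\epsilon$. Also,
$$\frac{\beta_n}{W_n}-\frac{\gamma_n}{G_n}=-\frac{E_n}{W_n}+\frac{\langle E_n,1\rangle}{W_n}\cdot\frac{\gamma_n}{G_n},\qquad \Big\|\frac{\gamma_n}{G_n}\Big\|\le C.\tag{9}$$
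With (8), this proves (ii).

Almost surely, the event of Step 1 holds for some $T$. The strong law in $\mathcal H$ gives $\operatorname{MMD}(\mu_n,q)\to0$ almost surely, and the last claim follows. ∎

The proof explains the gain. The deletions fall into about $\mathcal M_\epsilon$ cells. Errors may add up within a cell, but errors from different cells are almost orthogonal, which saves a factor of order $\sqrt{\mathcal M_\epsilon}$.

### C. Matching Bounds and the Choice of Proposal

The next theorem, proved in Appendix C, shows that both bounds of Theorem 1 are sharp.

**Theorem 2.** Under Assumptions 1–2 and for small $\epsilon$, CKIS⁺ satisfies $M_n\le C\mathcal M_\epsilon$ for every $n$. Moreover, every signed measure $\mu$ on $D_n$ has $\operatorname{MMD}(\mu,q)\ge c\,\mathcal B_\epsilon$. Consequently, almost surely for all large $n$,
$$M_n\asymp\mathcal M_\epsilon,\qquad \operatorname{MMD}(\hat\mu_n,q)\asymp\mathcal B_\epsilon .$$

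These constants do not depend on $q$ or $\pi$, so we can compare proposals at equal memory. Put
$$\Gamma(\pi)=\mathcal M_\epsilon^{s/p}\mathcal B_\epsilon=\Big(\int g^{p/\nu}\Big)^{s/p}\Big(\int q^2g^{-2s/\nu}\Big)^{1/2},$$
which depends on neither $\epsilon$ nor $Z$. Let $\alpha=p/(p+\nu)$ and $\|q\|_\alpha=(\int q^\alpha)^{1/\alpha}$.

**Theorem 3.** Let Assumptions 1–2 hold.

(i) For small $\epsilon$, almost surely for all large $n$, CKIS⁺ satisfies
$$\operatorname{MMD}(\hat\mu_n,q)\asymp\Gamma(\pi)\,M_n^{-s/p}.$$

(ii) We have $\Gamma(\pi)\ge\|q\|_\alpha$, with equality if and only if $\pi\propto q^\alpha$.

(iii) For large $M$, every signed measure $\mu$ with at most $M$ atoms satisfies
$$\operatorname{MMD}(\mu,q)\ge c\,\|q\|_\alpha M^{-s/p}.$$

*Proof.* Part (i) follows from Theorem 2. For (ii), note that $1-\alpha/2=\alpha s/p$. Hölder's inequality gives
$$\int q^\alpha=\int(q^2h^{2s})^{\alpha/2}(h^{-p})^{1-\alpha/2}\le\Big(\int q^2h^{2s}\Big)^{\alpha/2}\Big(\int h^{-p}\Big)^{\alpha s/p}.\tag{10}$$
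The right side is $\Gamma(\pi)^\alpha$. Equality means $q^2h^{2s}\propto h^{-p}$. This is equivalent to $g\propto q^{\nu/\sigma}$, and so to $\pi\propto q^{\alpha}$. Part (iii) is proved in Appendix C. ∎

With the tempered proposal, one pass of greedy pruning is thus within a factor $C(s,p)$ of the best quadrature rule for $q$. The competing rule may know $q$, place its nodes freely and use signed weights.

### D. Other Test Functions

In [1], test functions outside the RKHS contribute an unspecified constant to the bias. Nonnegativity of the weights lets us give a rate for them. Very smooth test functions enjoy a faster rate, as they do in kernel interpolation [16]. Let $C^a$ be the Hölder–Zygmund class of order $a$.

**Theorem 4.** Let Assumptions 1–2 hold, and fix $0<a<2s$. For small $\epsilon$, both CKIS and CKIS⁺ satisfy, almost surely,
$$\limsup_{n\to\infty}\ \sup_{\|\phi\|_{C^a}\le1}|\hat I_n(\phi)-I(\phi)|=O(\epsilon^{a/\nu}).$$

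*Proof.* Write $t=\epsilon^{1/\nu}$, and work on the event of Step 1 for some $T$. Repeating (7) with the $L^2$ part of (1) gives
$$\|E^{(L)}\|_2^2=O(t^{2s}\epsilon^2n^2t^p)=O(n^2t^{4s}).$$
The residuals before round $n_L$ have a sum that does not depend on $n$.

Let $F_n=\int\kappa_x\,d(\hat\mu_n-q)(x)$. We have $|\langle E_n,1\rangle|=|\int E_n|\le\|E_n\|_2$. So (9) and the strong law give $\|F_n\|_2=O(t^{2s})$ for all large $n$.

If $\|\phi\|_{C^a}\le1$, its Littlewood–Paley decomposition $\phi=\sum_{j\ge0}\phi_j$ satisfies $\|\phi_j\|_\infty=O(2^{-ja})$ and $\|A\phi_j\|_2=O(2^{j(2s-a)})$. The error on $\phi_j$ equals $(F_n,A\phi_j)$. It is also at most $2\|\phi_j\|_\infty$, because $\hat\mu_n$ is a probability measure by Lemma 1(i). The total error is therefore
$$O\Big(\sum_j2^{-ja}\min\{1,(2^jt)^{2s}\}\Big)=O(t^a).\qquad∎$$

For CKIS⁺ this is $O(M_n^{-a/p})$, the optimal worst-case rate on $C^a$ [17]. Taking $a=1$ shows that $\hat\mu_n$ approximates $q$ at the optimal rate in the 1-Wasserstein distance.

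## V. Examples

The following are consequences of the theorems. We report no simulations.

### A. Exponential Kernel

Let $s=p=1$, so that $\nu=1/2$. By Lemma 1(iii), all four theorems apply to CKIS unchanged. Its long-run memory and bias have orders
$$\epsilon^{-2}\int g^2\qquad\text{and}\qquad\epsilon^2\Big(\int q^2g^{-4}\Big)^{1/2}.$$
The memory exponent stated in [1] is exact here, while the bias is quadratic in the budget. The proposal that minimizes $\Gamma$ is proportional to $q^{2/3}$.

### B. Concentrated Posterior

Let $q\propto\exp(-\|x\|_2^2/2\theta^2)$ on $[-\frac12,\frac12]^p$, with $\theta$ small. The proposal $\pi=q$ has constant weights and gives $\Gamma=\|q\|_2\asymp\theta^{-p/2}$. The tempered proposal multiplies the parameter $\theta^2$ by $1+\nu/p$ and gives $\Gamma\asymp\theta^{\nu}$.

For the same sufficiently small bias, CKIS⁺ with $\pi=q$ therefore needs a factor of order $\theta^{-p}$ more particles. With constant weights it eventually resolves the tails as finely as the mode.

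### C. Matching the Uncompressed Estimator

Given a large horizon $N$, take $\epsilon=N^{-\nu/(2s)}$. Then $N$ exceeds the burn-in of Theorem 1 with $T=1$. With probability tending to one, CKIS⁺ has compression error $O(N^{-1/2})$ at time $N$, and it never stores more than $O(N^{p/(2s)})$ particles. By Theorem 3(iii), no smaller order of memory can give this accuracy. The triangle inequality would require $\epsilon=N^{-1/2}$, with a memory bound of order $N^{p/(2s-p)}$.

## VI. Conclusions

For Matérn kernels and independent samples, the errors of budgeted pruning are almost orthogonal across space. This makes the bias superlinear in the budget and the bias–memory tradeoff of CKIS⁺ optimal in order. It also shows that a memory-limited sampler should draw from a tempered posterior.

The bias upper bounds hold for CKIS as published. The memory upper bound and the bias lower bound use the extra stopping clause unless $s=p=1$, and we have not shown that the clause can be dropped. We do not treat domains with boundary or the Gaussian kernel used in the experiments of [1]. We also leave open whether the ratios in Theorem 2 converge as $\epsilon\to0$.

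## Appendix A: Proof of Lemma 2

We use the standard inequality for functions with scattered zeros [18], [19], in the following scaled form. There is an integer $J=J(s,p)$ with this property. If a cube $Q$ of side $\varrho\le1/2$ is cut into $J^p$ congruent subcubes and $u\in\mathcal H$ has a zero in each, then
$$\sup_Q|u|\le C\varrho^{\nu}|u|_{s,Q}.\tag{11}$$
Here $|\cdot|_{s,Q}$ is the Sobolev–Slobodeckij seminorm. For non-overlapping cubes, $\sum_Q|u|_{s,Q}^2\le C\|u\|^2$.

Put $R=t\eta(d)$ and $\bar R=t\max\eta$. Suppose that $u$ vanishes on a $t$-dense set. Squaring (11), integrating and summing over grids of side comparable to $\bar R$ and to $R$ gives
$$\|u\|_2\le C\bar R^s\|u\|,\qquad \|u\|_{L^2(B(d,\rho_0))}\le CR^s\|u\|.\tag{12}$$

**Step 1: commutators.** For $0<S\le1$, let
$$\|u\|_S=\|u\|+S^{-s}\|u\|_2\asymp\Big(\sum_{\omega\in\mathbb Z^p}(|\omega|+1/S)^{2s}|\hat u(\omega)|^2\Big)^{1/2}.$$
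A *wave of frequency $k$* is a function $\chi(x)=\cos(2\pi kx^{(i)}+\vartheta)$, where $k\ge1$ is an integer and $x^{(i)}$ is a coordinate. (Inside trigonometric functions and the symbol below, $\pi$ is the number.) Define $A_0=A$ and $A_{j+1}=A_j\chi-\chi A_j$, and put $r=\lceil2s\rceil$. We claim that for $kS\le1$ and $j\le r$,
$$|(A_ju,v)|\le C(kS)^{\min(j,2s)}\|u\|_S\|v\|_S.\tag{13}$$

Write $\chi$ as the average of two complex exponentials. Commuting a Fourier multiplier with one of them produces that exponential times a multiplier whose symbol is a first difference with step $\pm k$. Thus $A_j$ is an average of $2^j$ terms. Up to a phase, each is a frequency shift by at most $jk$, composed with a $j$-th difference of the symbol $(1+4\pi^2\|\omega\|_2^2)^s$.

For $j\ge1$ and $|\omega|\ge2jk$, the mean value theorem bounds this difference by $Ck^j|\omega|^{2s-j}$. For smaller $|\omega|$ it is at most $Ck^{2s}$. In both cases it is at most
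$$C(kS)^{\min(j,2s)}(|\omega|+1/S)^{2s}.$$
The shift changes $|\omega|+1/S$ by a bounded factor, so Cauchy–Schwarz gives (13). The case $j=0$ is immediate.

**Step 2: localized functions are almost orthogonal.** For $0<\tau\le2s$, call $u$ *$(d,S,\tau)$-localized of size $b$* if
$$\|(\chi-\chi(d))^ju\|_S\le b\,(kS)^{\min(j,\tau)}$$
for $0\le j\le r$ and all waves with $kS\le1$. This property persists when $S$ increases or $\tau$ decreases.

Suppose that $u$ and $u'$ are localized at $d$ and $d'$, with the same $S$ and $\tau$ and with sizes $b$ and $b'$. We show that
$$|\langle u,u'\rangle|+S^{-2s}|(u,u')|\le Cbb'(1+|d-d'|/S)^{-\tau}.\tag{14}$$
Let $\rho=|d-d'|\le1/2$. If $\rho\le S$, use the definition with $j=0$.

Otherwise, take a coordinate in which $d$ and $d'$ differ by $\rho$, and let $k=\lceil1/(4\rho)\rceil$. Then $1/4\le k\rho\le3/4$, so there is a wave of frequency $k$ with $\chi(d)=1$ and $\chi(d')\le0$. Put $y=\chi-\chi(d)$ and $y'=\chi-\chi(d')$. For any operator $B$,
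$$(\chi(d)-\chi(d'))B=y'B-By+(B\chi-\chi B).$$
The three operations on $B$ on the right commute. Applying the identity $r$ times to $A$ expresses $(\chi(d)-\chi(d'))^r\langle u,u'\rangle$ as a sum of $3^r$ terms
$$\pm(A_iy^ju,\ (y')^{j'}u'),\qquad i+j+j'=r .$$
By (13), each term is at most $Cbb'(kS)^\tau\le Cbb'(S/\rho)^\tau$. The same expansion with the identity operator in place of $A$ bounds $(u,u')$. This proves (14).

**Step 3: bumps are localized.** Let $kR'\le1$, and rescale $B(d,R')$ to the unit ball. The function $(\chi-\chi(d))^j\psi_{d,R'}$ and its derivatives up to order $\lceil s\rceil$ are then bounded by $C(kR')^j$. Scaling back, and interpolating between $L^2$ and $H^{\lceil s\rceil}$, shows that $\psi_{d,R'}$ is $(d,R',2s)$-localized of size $C(R')^{-\nu}$.

**Step 4: residuals are localized.** Let $e\in\mathcal H_{Y\cup\{d\}}$ vanish on a $t$-dense set $Y$, and normalize so that $\|e\|=1$. Let $y=\chi-\chi(d)$ for a wave with $\delta=kS\le1$, and put $N_j=\|y^je\|_S$.

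For $j\ge1$, the function $y^{2j}e$ vanishes on $Y\cup\{d\}$. It is therefore orthogonal to $e$ in $\mathcal H$, which means $(y^jAe,y^je)=0$. Substitute the identity
$$y^jA=\sum_{i=0}^j(-1)^i\binom jiA_iy^{j-i}.$$
The term $i=0$ gives $\|y^je\|^2$. Bounding the other terms by (13), we obtain
$$\|y^je\|^2\le CN_j\sum_{i=1}^j\delta^{\min(i,2s)}N_{j-i}.\tag{15}$$

Suppose that, for some $\zeta\in[0,1]$,
$$N_j\le C(\|y^je\|+\zeta)\qquad(0\le j\le r).\tag{16}$$
Then (15) gives $N_j\le C\zeta+C\sum_{i=1}^j\delta^{\min(i,2s)}N_{j-i}$ for $j\ge1$, and $N_0\le C$. By induction,
$$N_j\le C(\delta^{\min(j,2s)}+\zeta).\tag{17}$$

We apply this twice. First take $S=\bar R$. Each $y^je$ vanishes on $Y$, so (12) gives (16) with $\zeta=0$. Hence $e$ is $(d,\bar R,2s)$-localized of size $C$.

In particular, $\|y^re\|_2\le C\bar R^{3s}$ for each of the $p$ functions $y=\cos(2\pi(x^{(i)}-d^{(i)}))-1$. At every point outside $B(d,\rho_0)$, one of them has modulus at least $1-\cos(2\pi\rho_0)$. So the $L^2$ norm of $e$ outside this ball is $O(t^{3s})$.

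Now take $S=R$. For any wave, the last bound and the second part of (12) give
$$R^{-s}\|y^je\|_2\le C\|y^je\|+O(t^{2s}).$$
Since $\sigma<2s$, condition (16) holds for small $t$ with $\zeta=R^\sigma\le\delta^\sigma$. By (17), $e$ is $(d,R,\sigma)$-localized of size $C$.

**Step 5: conclusion.** By Steps 3 and 4, a $t$-element at $d$ of size $b$ is both $(d,\bar R,2s)$-localized and $(d,t\eta(d),\sigma)$-localized, of size $Cb$.

If $|d-d'|\le\rho_0$, apply (14) with $S=2R$ and $\tau=\sigma$. Otherwise apply it with $S=\bar R$ and $\tau=2s$. The left side of (1) is then $O(t^{2s})bb'$. For small $t$ this is at most $R^\sigma bb'\le bb'(1+|d-d'|/R)^{-\sigma}$. ∎

## Appendix B: Proof of Lemma 1

(i) This is Leamer's sign rule for least squares [20]. Let $H$ be the inverse kernel matrix of the current dictionary. Deleting particle $i$ costs $|w_i|/\sqrt{H_{ii}}$, and deleting particle $j$ changes $w_i$ by $-w_jH_{ij}/H_{jj}$. If $j$ is cheapest, then $|H_{ij}|\le\sqrt{H_{ii}H_{jj}}$ shows that this change has modulus at most $|w_i|$.

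(ii) Write $P_D(x)=\operatorname{dist}(\kappa_x,\mathcal H_D)$. Every round of CKIS⁺ ends with all costs above $\epsilon/2$. Suppose that $x$ arrives at a dictionary $D$ and survives its round. If nothing is deleted, then $g(x)P_D(x)>\epsilon/2$.

Otherwise let $d$ be the first particle deleted, and put $Y=D\setminus\{d\}$. The greedy choice gives
$$|w_d|P_{Y\cup\{x\}}(d)\le g(x)P_D(x).$$
Expanding the Gram determinant of $Y\cup\{d,x\}$ in two orders gives
$$P_Y(x)P_{Y\cup\{x\}}(d)=P_Y(d)P_D(x).$$
Hence $g(x)P_Y(x)\ge|w_d|P_Y(d)$. The right side is the cost of $d$ at the end of the previous round, so it exceeds $\epsilon/2$. Further deletions only increase the distance from $\kappa_x$ to the span of the older particles.

(iii) For $s=p=1$, functions in $\mathcal H_D$ solve $u''=u$ between nodes. The Lagrange function $\ell_d$ is therefore nonnegative and supported on the arcs adjacent to $d$. This has two consequences.

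First, $P_{D\setminus\{d\}}(d)=1/\|\ell_d\|$, so an arrival changes only the costs of its two neighbors. Second, the projection of $\kappa_x$ onto $\mathcal H_D$ is $\sum_d\ell_d(x)\kappa_d$, so a deletion decreases no remaining weight and no remaining cost.

After an arrival in CKIS⁺, at most three particles thus have cost at most $\epsilon/2$. Suppose that the least cost $\xi$ is at most $\epsilon/2$ at some moment of the round. By monotonicity and the greedy choice, this candidate and all earlier deletions of the round are among those three, each with cost at most $\epsilon/2$. So $\Sigma+\xi^2\le3\epsilon^2/4$, and CKIS performs the deletion too. The extra clause never changes a decision. ∎

## Appendix C: Proofs of Theorem 2 and Theorem 3(iii)

**Counting particles.** Fix $U\in\mathcal U$. Let $m=|D_n\cap U|$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the kernel matrix of these particles. Lemma 1(ii) and Gram–Schmidt give
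$$\prod_j\lambda_j\ge\delta^{2m},\qquad\delta=\frac{\epsilon}{2\max_Ug}.$$

For $k\ge J^p$, cut $U$ into $\lfloor k^{1/p}/J\rfloor^p$ cubes, and put one point in each of the $J^p$ subcubes of each. This gives a set $Y$ of at most $k$ points. By (11), for $x\in U$,
$$\operatorname{dist}(\kappa_x,\mathcal H_Y)=\sup\{|u(x)|:\|u\|\le1,\ u|_Y=0\}\le C(|U|/k)^{\nu/p}.$$
Therefore $\sum_{j>k}\lambda_j\le Cm(|U|/k)^{2\nu/p}$. Taking $k=\lfloor j/2\rfloor$ gives
$$\lambda_j\le C\,\frac mj\Big(\frac{|U|}j\Big)^{2\nu/p}\qquad(j\ge2J^p).$$
For smaller $j$ the same bound holds with an extra factor $|U|^{-2\nu/p}$, because $\lambda_j\le Cm$. Multiplying these bounds and using $m!\ge(m/e)^m$, we get
$$\delta^{2m}\le|U|^{-C}\big(C(|U|/m)^{2\nu/p}\big)^m .$$
So either $m\le\log(1/|U|)$ or $m\le C|U|\delta^{-p/\nu}$. For small $\epsilon$, both cases give
$$|D_n\cap U|\le C\int_Uh^{-p}.\tag{18}$$
Summing over $U$ gives $M_n\le C\mathcal M_\epsilon$.

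**A lower bound from empty cubes.** We use Bakhvalov's bump construction [17]. Let $\mu$ be a signed measure with at most $m_U\ge1$ atoms in each $U\in\mathcal U$ and no other mass. Cut $U$ into between $2m_U$ and $Cm_U$ congruent cubes. Their side is $\varrho_U\asymp(|U|/m_U)^{1/p}$, and at least half of them contain no atom in their interior.

Put $q_U=\min_Uq$. In each empty cube, with center $z$, place the bump $q_U\varrho_U^{2s}\psi_{z,\varrho_U/2}$. Let $f$ be the sum of these bumps, and let
$$V=\sum_Uq_U^2\varrho_U^{2s}|U|.$$
Then $\int f\,d\mu=0$ and $\int fq\ge cV$.

The bumps have disjoint supports, so $\|f\|^2$ is at most $C$ times the sum of their squared norms. For fractional $s$, this holds because at most two bumps contribute to each difference in the Slobodeckij integral. Hence $\|f\|^2\le CV$, and
$$\operatorname{MMD}(\mu,q)\ge c\sqrt V.\tag{19}$$

**Theorem 2.** By (18) we may take $m_U=C\int_Uh^{-p}$. Then $\varrho_U\asymp h$ on $U$, so $V\asymp\mathcal B_\epsilon^2$, and (19) gives the lower bound. The two-sided statement follows from Theorem 1. ∎

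**Theorem 3(iii).** Let $M\ge|\mathcal U|$, and let $m_U$ be one more than the number of atoms in $U$. Let $\varrho$ be the function equal to $\varrho_U$ on each $U$. Then $\int\varrho^{-p}\le CM$ and $\int q^2\varrho^{2s}\le4V$. Inequality (10) with $\varrho$ in place of $h$ gives $\|q\|_\alpha\le C\sqrt V\,M^{s/p}$. Now apply (19). ∎
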